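# A Non-monotone Detection Boundary for Gaussian Separable Covariance Models with a Discrete Temporal Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We test sphericity of the cross-row covariance $A$ from one Gaussian $p\times n$ matrix $A^{1/2}XB^{1/2}$, where $p\to\infty$ and $p\le n^{1-\epsilon}$. The cross-column covariance $B$ is unknown, eigenvectors included, except that it has at most $k\ge2$ distinct eigenvalues and obeys a given bound on its condition number. Under the alternative, its limiting spectrum has exactly $k$ atoms and satisfies that bound strictly. Put $r=\|A-I\|_F^2$, with $\operatorname{tr}A=p$. For $p\gg n^{k/(k+1)}$, we prove that detectability is not monotone in $r$. No test has nontrivial worst-case power if $r\ll(n/p)^{k-2}$. All alternatives with $(n/p)^{k-2}\ll r\ll p^3/n^2$ can be detected. Every test fails again for $p^3/n^2\ll r\ll p^2/n$, and detection is possible for $r\gg p^2/n$. We find the exact constant at the last threshold and, away from the growth rates $p\asymp n^{\ell/(\ell+1)}$, at the middle one. The lower bounds rest on a total variation comparison for nearly linear polynomials in GOE matrices.

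**Keywords:** random matrix theory, spatial-temporal model, minimax lower bound, free cumulants, hypothesis testing.

## 1 Introduction

Data that are correlated across both space and time are often modelled by $Y=A^{1/2}XB^{1/2}$, where the $p\times n$ matrix $X$ has independent entries. Inference on $A$ is then based on the separable sample covariance matrix
$$S=n^{-1}YY^\top=n^{-1}A^{1/2}XBX^\top A^{1/2}.$$
For $p/n\to0$, the limiting spectrum of the normalized matrix was found by Bai & Yin (1988) and Wang & Paul (2014). Central limit theorems for its linear spectral statistics are due to Chen & Pan (2015), Qiu et al. (2021) and Yu, Xie & Zhou (2021). See Ren et al. (2026) for the proportional regime.

Yu, Xie & Zhou (2021) use their theorem to test $A=I$, and prove consistency when $\|A-I\|_F^2$ is at least of order $p$. Their centering depends on the spectrum of $B$. To make the test practical, they take this spectrum to consist of finitely many points, two in their examples, and suggest estimating the few remaining parameters. We determine how much any test can achieve when these parameters are unknown.

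For independent columns, the minimax rate for $\|A-I\|_F^2$ is $p/n$ (Cai & Ma 2013). Hounyo et al. (2026) obtain the detection boundary of a quadratic statistic under serial correlation, for $p\asymp n$ and known temporal spectral moments. Efron (2009) observed that row and column correlations leak into each other. Hoff (2015) proved that, for unrestricted nuisance covariance, no nontrivial unbiased test is invariant under the general linear group. Chen & Liu (2018) obtain optimal entrywise rates under sparsity conditions, with a lower bound in which the nuisance covariance is known. None of these results gives the detection boundary for an unknown discrete spectrum.

This paper makes three contributions for Gaussian data with $p\le n^{1-\epsilon}$, under Condition 2.1 below. First, the usual minimax separation is $\Gamma p^2/n$ for an explicit $\Gamma$, so finitely many unknown spectral parameters cost a factor of order $p$. Second, if $B$ has $k$ distinct eigenvalues and $p\gg n^{k/(k+1)}$, there is a window of much weaker signals, all of which can be detected. We locate both ends of this window. Away from critical growth rates, the constant at its upper end solves a finite moment problem for free cumulants. We are not aware of an earlier non-monotone boundary for this model. Third, we prove that two nearly linear polynomials in GOE matrices are close in total variation when their free moments agree up to $o(1/p)$.

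The last result adapts the approximate transport method of Shcherbina (2014), Bekerman et al. (2015) and, most closely, Figalli & Guionnet (2016), who used it to prove universality of local statistics. Moment methods for population spectra appear in Rao et al. (2008), Bai et al. (2010) and Kong & Valiant (2017). Counting atoms by moment matrices is classical (Lindsay 1989). Our hard alternatives exploit the freedom of free cumulants near the semicircle law, which underlies the failure of Cramér's theorem in free probability (Bercovici & Voiculescu 1995).

Section 2 states the results, Section 3 specializes them to two-point spectra, and Section 4 discusses their limits. The proofs are in Sections A–F.

Throughout, $c=p/n$. For a symmetric matrix $H$, $F^H$ is its empirical spectral distribution (ESD) and $\bar\lambda_H$ is its mean eigenvalue. The condition number is denoted by $\operatorname{cond}$. We write $m_j(\cdot)$ and $\kappa_j(\cdot)$ for moments and free cumulants; for a matrix, these refer to its ESD. They are related by $m_j=\sum_{\pi\in NC(j)}\prod_{V\in\pi}\kappa_{|V|}$, where $NC(j)$ is the set of non-crossing partitions. The semicircle law on $[-2,2]$ is $\sigma$. For random elements, $U\approx V$ means that the total variation distance between their laws tends to zero.

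## 2 Main results

### 2.1 Model setup

Fix $k\ge2$ and $R>1$. Let $\mathcal B_n$ be the set of positive definite $n\times n$ matrices with at most $k$ distinct eigenvalues and condition number at most $R$. We observe $Y$ and test
$$H_0:\quad A\propto I,\quad B\in\mathcal B_n.$$
The strength of a positive definite $A$ is $r(A)=\|A/\bar\lambda_A-I\|_F^2$.

**Condition 2.1.**

1. The entries of $X$ are i.i.d. $\mathcal N(0,1)$.
2. $p\to\infty$ and $c\to0$.
3. Under the alternative, $B\in\mathcal B_n$ has a prescribed ESD $\mu_n$ with mean one. Moreover $\mu_n\to\mu=\sum_{a=1}^k\omega_a\delta_{b_a}$, where all $\omega_a>0$ and $0<b_1<\dots<b_k<Rb_1$.

Given $r_p>0$, an *alternative of strength $r_p$* is a sequence $(A_p,B_n)$ with $F^{B_n}=\mu_n$ and $r(A_p)/r_p\to1$.

- We call $r_p$ *detectable* if, for each $\alpha\in(0,1)$, some sequence of tests with asymptotic size at most $\alpha$ has power tending to one along every such alternative.
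- We call $r_p$ *undetectable* if, for every sequence of tests, there is such an alternative along which the power is at most the size plus $o(1)$.

The lower bounds below allow the test to know $\mu_n$ and $r_p$. The test that we construct uses neither.

### 2.2 Preliminary results

Two constants describe the boundary. The first is
$$\Gamma=\frac{(1+R)^2}{4R}-m_2(\mu).$$
It is positive by the Kantorovich inequality, which states that $m_2/m_1^2\le(1+R)^2/(4R)$ for laws on an interval $[b,Rb]$.

For the second, put $\Lambda=\operatorname{diag}(b_1,\dots,b_k)$ and $Q(t)=\prod_a(t-b_a)$. Let $w$ be the unit vector $(\sqrt{\omega_ab_a})_{a\le k}$. For a polynomial $f$, define $L_j(f)$ by
$$\operatorname{tr}f(\Lambda+xww^\top)-\operatorname{tr}f(\Lambda)=\sum_{j\ge1}L_j(f)x^j. \tag{2.1}$$
Thus $L_j(f)=0$ for $j>\deg f$, and $L_{\deg f}(f)$ is the leading coefficient of $f$.

Let $\ell\ge k$. Together with $\kappa_1=0$, a real vector $\kappa=(\kappa_2,\dots,\kappa_{2\ell})$ of free cumulants determines formal moments $y_0=1,y_1,\dots,y_{2\ell}$. Put $H(\kappa)=(y_{i+j})_{0\le i,j\le\ell}$. Call $\kappa$ *admissible* if $\kappa_2>0$, $H(\kappa)\succeq0$, and
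$$\sum_{j\ge2}\kappa_jL_j(Q^2g)=0\quad\text{for all polynomials $g$ with }\deg g\le2(\ell-k). \tag{2.2}$$
Define
$$\gamma_\ell=\inf\{\kappa_2:\kappa\text{ is admissible}\}.$$

**Lemma 2.2.** *We have $0<\gamma_\ell<\infty$. For every $v>\gamma_\ell$, there is an admissible $\kappa$ with $\kappa_2=v$ and $H(\kappa)\succ0$.*

### 2.3 The detection boundary

**Theorem 2.3 (Lower bounds).** *Assume Condition 2.1, and let $pc^{\ell+1}\to0$ for an integer $\ell\ge k$. Suppose that $\limsup r_p/(pc)<\Gamma$. Then $r_p$ is undetectable under any one of the following conditions:*

1. $r_pc^{k-2}\to0$;
2. $\liminf r_p/(pc^2)>\gamma_\ell$;
3. $pc^k\to0$.

For the converse, put $\hat m_j=c^{1-j}\kappa_j(S/\bar\lambda_S)$. Let $\mathcal M$ be the set of mean-one laws on $(0,\infty)$ with at most $k$ atoms, the largest being at most $R$ times the smallest. Our test accepts $H_0$ if and only if
$$\operatorname{cond}(S)\le1+C_1\sqrt c\quad\text{and}\quad\min_{\tilde\mu\in\mathcal M}\ \max_{2\le j\le2\ell}\ pc^{j/2-1}|\hat m_j-m_j(\tilde\mu)|\le C_2. \tag{2.3}$$

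**Theorem 2.4 (Upper bounds).** *Assume Condition 2.1, and fix $\ell\ge k$ and $\alpha\in(0,1)$. For suitable $C_1,C_2$ depending only on $R,\ell,\alpha$, the test (2.3) has asymptotic size at most $\alpha$. Its power tends to one along every alternative of strength $r_p$ in each of the following cases:*

1. $\liminf r_p/(pc)>\Gamma$;
2. $pc^\ell\to\infty$, $r_pc^{k-2}\to\infty$ and $\limsup r_p/(pc^2)<\gamma_\ell$.

When $n^{\ell/(\ell+1)}\ll p\ll n^{(\ell+1)/(\ell+2)}$ for some $\ell\ge k$, the two theorems match and give four phases. In the table, strict inequalities hold with a fixed relative margin.

| Strength | Conclusion |
|---|---|
| $r_p\ll(n/p)^{k-2}$ | undetectable |
| $(n/p)^{k-2}\ll r_p<\gamma_\ell\,p^3/n^2$ | detectable |
| $\gamma_\ell\,p^3/n^2<r_p<\Gamma p^2/n$ | undetectable |
| $r_p>\Gamma p^2/n$ | detectable |

For $p\ll n^{k/(k+1)}$ the window disappears, and the only transition is at $\Gamma p^2/n$.

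The law of $S$ does not depend on the eigenvectors of $B$. Hence the lower bounds apply to all tests based on $S$, including all linear spectral statistics, even if those eigenvectors are known.

### 2.4 A comparison theorem

Let $G=(G_1,\dots,G_N)$ be independent $p\times p$ GOE matrices, each with density proportional to $\exp(-p\operatorname{tr}G_i^2/4)$. The number $N$ is fixed. For a real noncommutative polynomial $P$ in $x_1,\dots,x_N$, let $\|P\|$ be the sum of the absolute values of its coefficients. Let $\varphi(P)$ be its expectation at free standard semicircular elements. The adjoint $P^*$ reverses every word.

**Theorem 2.5.** *Fix $\epsilon>0$. Let $P,\tilde P$ be self-adjoint polynomials of bounded degree, depending on $p$, with $\|P-x_1\|+\|\tilde P-x_1\|=O(p^{-\epsilon})$. If $\varphi(P^j)-\varphi(\tilde P^j)=o(1/p)$ for each fixed $j$, then $P(G)\approx\tilde P(G)$.*

## 3 Application to two-point spectra

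For the two-point spectra used by Yu, Xie & Zhou (2021), the constant $\gamma_2$ has a closed form.

**Proposition 3.1.** *If $k=2$, then $\gamma_2=2\{m_3(\mu)-m_2(\mu)^2\}$ and $\gamma_3>\gamma_2$.*

Their example has $\mu=\frac12\delta_{1-\rho}+\frac12\delta_{1+\rho}$ with $0<\rho<1$. Under Condition 2.1, with $n^{2/3}\ll p\ll n^{3/4}$, all alternatives satisfying
$$1\ll r(A)\le(1-\epsilon)\,2\rho^2(1-\rho^2)\,p^3/n^2$$
are detected. At strength $(1+\epsilon)\,2\rho^2(1-\rho^2)\,p^3/n^2$, no test has nontrivial worst-case power. The constant increases strictly when $p$ passes $n^{3/4}$.

If instead the spectrum of $B$ is known, Lemma C.1 shows that the condition number check and $\hat m_2$ detect every $r_p\gg p/n$. The additional phases are therefore caused by the unknown atoms and weights.

## 4 Conclusions and discussions

When the spectrum of $B$ is unknown, assuming that it is discrete does not restore the rate $p/n$. It does create a window of detectable weak signals, which a single minimax separation would not reveal.

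Our proofs concern Gaussian entries, and the lower bounds require $c$ to decay polynomially. We have not determined the limiting power at the thresholds. When $pc^{\ell+1}\asymp1$, our results locate the middle transition only between the constants $\gamma_\ell$ and $\gamma_{\ell+1}$.

## A Outline of the proof

Write $A=I+cD$ with $\operatorname{tr}D=0$, so that $r(A)=pc^2\kappa_2(D)$. Section B shows that, to first order, $A$ acts on the spectrum of $S$ as if $\int f\,d\mu$ had changed by $c\sum_j\kappa_j(D)L_j(f)$. Equation (2.2) says that this change is tangent to the family of $k$-atomic laws.

When $\kappa_2(D)$ is small, the free cumulants of $D$ are close to its moments. The change then spreads the atoms, which no null model can imitate. This gives the upper bound in Section C. When $\kappa_2(D)>\gamma_\ell$, the higher cumulants can cancel the spreading. Section D turns agreement of moments into closeness in total variation, and Section E constructs the hard alternatives. Section F proves Proposition 3.1.

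We write $\Lambda_n,w_n,Q_n,L^{(n)}_j$ for the objects of Section 2.2 formed from $\mu_n$. They converge to those formed from $\mu$.

## B Free cumulants and the proof of Lemma 2.2

### B.1 Moving the row covariance to the columns

Given sequences $m=(m_j)_{j\ge2}$ and $e=(e_j)_{j\ge2}$, put $m_1=e_1=1$ and
$$T_j(e,m)=\sum_{\pi\in NC(j)}\prod_{V\in\pi}e_{|V|}\prod_{V\in\hat\pi}m_{|V|},$$
where $\hat\pi$ is the Kreweras complement. Then $T_j(0,m)=m_j$ and $T_2=m_2+e_2$. Also, $T_j-e_j$ depends only on $m$ and $e_2,\dots,e_{j-1}$. Hence $e_j$ is a polynomial in $m$ and $T_2,\dots,T_j$.

**Lemma B.1.** *Let $\Delta,z$ be free, centered, self-adjoint elements of a tracial probability space, with $a=1+\sqrt c\,\Delta\ge0$. Suppose that $\kappa_j(\Delta)=c^{j/2-1}e_j$ and $\kappa_j(z)=c^{j/2-1}m_j$ for $j\ge2$. Then $\Delta+a^{1/2}za^{1/2}$ is centered, and its $j$th free cumulant is $c^{j/2-1}T_j(e,m)$ for $j\ge2$. This quantity is a fixed polynomial in $\sqrt c$, the $m_i$ and the $\kappa_i(\Delta)$.*

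*Proof.* Put $y=1+\sqrt c\,z$. The element in question is $(a^{1/2}ya^{1/2}-1)/\sqrt c$. We have $\kappa_j(a)=c^{j-1}e_j$ and $\kappa_j(y)=c^{j-1}m_j$. Now use $|\pi|+|\hat\pi|=j+1$ in the product formula
$$\kappa_j(ay)=\sum_{\pi\in NC(j)}\kappa_\pi(a)\kappa_{\hat\pi}(y)$$
(Nica & Speicher 2006, Theorem 14.4). For the last assertion, consider a partition with $l\ge1$ non-singleton blocks of total size $i$. It contributes $c^{(j-i)/2+l-1}$ times a product of $m$'s and cumulants of $\Delta$. The remaining partition contributes $c^{j/2-1}m_j$. ∎

Unless stated otherwise, $m$ now denotes the moments of $\mu_n$. Define $T(f;e)$ by linearity from $T(1;e)=1$ and $T(t^j;e)=T_j(e,m)$.

Expand $\operatorname{tr}(\Lambda_n+xw_nw_n^\top)^j$ using $w_n^\top\Lambda_n^{i-1}w_n=m_i$. For $i\ge2$, the coefficient of $x^i$ is the sum of $\prod_{V\in\hat\pi}m_{|V|}$ over the partitions having one block of size $i$ and otherwise singletons. Therefore
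$$T(f;e)=\int f\,d\mu_n+\sum_{j\ge2}e_jL_j^{(n)}(f)+\text{remainder}. \tag{B.1}$$
The remainder is a linear combination of products $e_{j_1}\cdots e_{j_l}$ with $l\ge2$, $j_i\ge2$ and $\sum j_i\le\deg f$. Its coefficients are bounded when those of $f$ are.

For $\tilde\mu\in\mathcal M$, let $\tilde e$ be the solution of $T_j(\tilde e,m)=m_j(\tilde\mu)$, $j\ge2$.

**Lemma B.2.**

1. *If $\tilde\mu\in\mathcal M$ and $\delta=\max_{j<2k}|m_j(\tilde\mu)-m_j|\to0$, then $\tilde e_j=O(\delta)$ for every $j\ge2$. Moreover $\sum_{j\ge2}\tilde e_jL_j^{(n)}(Q_n^2g)=O(\delta^2)$ for every fixed polynomial $g$.*
2. *If $e_2,\dots,e_{2k-1}\to0$, then some member of $\mathcal B_n$ has a mean-one ESD $\tilde\mu\to\mu$ with $\tilde e_j=e_j+O(1/n)$ for $2\le j<2k$.*

*Proof.* Consider the map from the atoms and weights of a $k$-atomic law to its first $2k-1$ moments. Its Jacobian at $\mu$ is invertible, by Hermite interpolation at $b_1,\dots,b_k$. These moments also determine a law with at most $k$ atoms.

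In part 1, compactness therefore gives $\tilde\mu\to\mu$. The atoms and weights of $\tilde\mu$ are then within $O(\delta)$ of those of $\mu_n$. Hence $\tilde e_j=O(\delta)$ and $\int Q_n^2g\,d\tilde\mu=O(\delta^2)$. Now apply (B.1).

In part 2, the inverse function theorem gives a $k$-atomic law near $\mu$ with moments $T_j(e,m)$, $j<2k$. Round its weights to multiples of $1/n$ and rescale it to mean one. ∎

### B.2 A positivity inequality

For a centered, compactly supported law $\nu\ne\delta_0$, put
$$v=m_2(\nu),\qquad u=m_2(\nu)+m_{2k}(\nu),\qquad\vartheta=v\,(v/u)^{1/(k-1)}.$$

**Lemma B.3.** *Suppose that $v\le C_0$. Every product of at least two free cumulants of $\nu$, of total order at most $2k$, is $O(\vartheta u)$. There are constants $\epsilon_0,C>0$ such that every monic polynomial $q$ of degree $k$ with roots in $[0,R]$ satisfies*
$$2\operatorname{tr}q(\Lambda)^2+\sum_{j\ge2}\kappa_j(\nu)L_j(q^2)\ge(\epsilon_0-C\vartheta)u. \tag{B.2}$$
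*The same holds uniformly with $\mu_n$ in place of $\mu$, for large $n$.*

*Proof.* Hölder's inequality gives $|m_j(\nu)|\le v(u/v)^{(j-2)/(2k-2)}$ for $2\le j\le2k$. A product of $l\ge2$ such moments, of total order at most $2k$, is therefore bounded by
$$v^l(u/v)^{(2k-4)/(2k-2)}=O(\vartheta u).$$
This proves the first assertion and also gives $\kappa_j(\nu)=m_j(\nu)+O(\vartheta u)$. By (2.1), the left side of (B.2) is, up to $O(\vartheta u)$,
$$\int\big(\|q(\Lambda+xww^\top)\|_F^2+\|q(\Lambda)\|_F^2\big)\,d\nu(x)\ge\frac12\int\|E_x\|_F^2\,d\nu(x),$$
where $E_x=q(\Lambda+xww^\top)-q(\Lambda)$.

Orthonormalize $w,\Lambda w,\dots,\Lambda^{k-1}w$. In this basis $\Lambda$ is tridiagonal with positive off-diagonal entries $\beta_1,\dots,\beta_{k-1}$, and the perturbation adds $x$ to entry $(1,1)$. Only one walk from $1$ to $k$ of length at most $k$ uses the loop at $1$. Hence $(E_x)_{k1}=x\beta_1\cdots\beta_{k-1}$. Also $(E_x)_{11}=x^k+O(|x|^{k-1})$ for $|x|\ge1$. Thus $\|E_x\|_F^2\ge2\epsilon_0(x^2+x^{2k})$, uniformly in $q$ and in a neighbourhood of $\mu$. ∎

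### B.3 Proof of Lemma 2.2

Equations (2.2) determine $\kappa_{2k},\dots,\kappa_{2\ell}$ linearly from the earlier coordinates. Take a solution with $\kappa_2=1$. As $t\to\infty$, the numbers $t^{1-j/2}\kappa_j$ tend to the cumulants of $\sigma$. After a dilation, this shows that $H(t\kappa)\succ0$ for large $t$. Thus $\gamma_\ell<\infty$.

Let $\kappa$ be admissible. There is a finitely supported law $\nu$ with $m_j(\nu)=y_j$ for $j<2\ell$ and $m_{2\ell}(\nu)\le y_{2\ell}$. Indeed, mix the $y_j$ with a small multiple of the Gaussian moments, apply Gauss quadrature with $\ell+1$ nodes, and take a weak limit.

Since $L_{2k}(Q^2)=1$, equation (2.2) gives $\sum_j\kappa_j(\nu)L_j(Q^2)\le0$. Inequality (B.2), with $q=Q$ and $\vartheta\le v$, now bounds $\kappa_2$ away from zero. Thus $\gamma_\ell>0$.

For $t>1$, there is a law $\nu^{\boxplus t}$ with cumulants $t\kappa_j(\nu)$ (Nica & Speicher 2006, Lecture 14). The masses of its atoms are the positive numbers among $t\nu(\{x\})-(t-1)$ (Belinschi & Bercovici 2004). They sum to less than one, so its support is infinite and its Hankel matrices are positive definite. Increasing the last moment preserves this property. Hence $t\kappa$ is admissible and $H(t\kappa)\succ0$, which proves the last assertion. ∎

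## C Proof of Theorem 2.4

The test is scale invariant, so we take $\bar\lambda_A=\bar\lambda_B=1$. Put $\Delta=(A-I)/\sqrt c$ and $e_j=c^{1-j/2}\kappa_j(\Delta)$. In particular, $e_2=r(A)/(pc)$.

**Lemma C.1.** *Uniformly over $B\in\mathcal B_n$ and $\|\Delta\|\le C$, for each fixed $j\ge2$,*
$$\hat m_j=T_j(e,m(B))+O_P(p^{-1}c^{1-j/2}).$$

*Proof.* Put $Z=(XBX^\top-nI)/\sqrt{np}$. Then
$$M=(S-I)/\sqrt c=\Delta+A^{1/2}ZA^{1/2}.$$
We use the real genus expansion (see Redelmeier 2014). Consider $t$ traces containing in total $l$ factors $Z$, separated by bounded deterministic matrices. Wick's formula gives a sum over pairings of the $2l$ factors $X$. The centering removes the pairings in which some $Z$ is paired with itself.

Each pairing glues a surface with $t$ faces, $l$ edges, $v_1$ row vertices and $v_2$ column vertices. Each column vertex contributes $\operatorname{tr}B^i$ with $i\ge2$, so $v_2\le l/2$. The contribution of the pairing is therefore
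$$O\big(p^{v_1}n^{v_2}(np)^{-l/2}\big)=O(p^{v_1+v_2-l}).$$
For a connected surface, $v_1+v_2-l\le2-t$, with equality only for a sphere. The case $t=2$ bounds the variance of each trace by a constant. For $t=1$, the spheres correspond to non-crossing partitions without singletons, and give the free mixed moment with $\kappa_i(z)=c^{i/2-1}m_i(B)$. All other terms are $O(1)$.

Thus the moments of $M$ are within $O_P(1/p)$ of the bounded free moments in Lemma B.1. So are its cumulants. Finally, $\kappa_j(S)=c^{j/2}\kappa_j(M)$ and $\bar\lambda_S=1+O_P(1/p)$. ∎

### C.1 The size and strong alternatives

Let $W=XBX^\top/n$. Bernstein's inequality and a $1/4$-net of the sphere give $\|W-I\|\le C(R)\sqrt c$ with probability tending to one, uniformly in $B$. Choose $C_1$ so that this implies $\operatorname{cond}(W)\le1+C_1\sqrt c$. Lemma C.1 with $e=0$ then supplies a $C_2$ that controls the size.

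Suppose that the acceptance probability stays bounded away from zero along a subsequence of alternatives. Since $\operatorname{cond}(A)\le\operatorname{cond}(S)\operatorname{cond}(W)$, we get $\|\Delta\|=O(1)$. By Lemma C.1, there are deterministic laws $\tilde\mu\in\mathcal M$ with
$$T_j(e,m)=m_j(\tilde\mu)+O(p^{-1}c^{1-j/2}),\qquad2\le j\le2\ell. \tag{C.1}$$
For $j=2$, the Kantorovich inequality gives $e_2\le\Gamma+o(1)$. This proves case 1.

### C.2 The window

In case 2, let $\nu$ be the ESD of $(A-I)/c$. Then $e_j=c\kappa_j(\nu)$. Its variance $v=r(A)/(pc^2)$ satisfies $\limsup v<\gamma_\ell$ and $pc^kv\to\infty$.

Choose a monic $q$ of degree $k$, with roots in $[0,R]$, that vanishes on the support of $\tilde\mu$. By (C.1),
$$T(q^2;e)=O(p^{-1}c^{1-k})=o(cv).$$
For large $p$, all weights of $\mu_n$ exceed $2c$. Hence (B.1) and Lemma B.3 give
$$T(q^2;e)\ge c(\epsilon_0-C\vartheta)u.$$
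Since $u\ge v$, it follows that $\liminf\vartheta>0$. Thus $v$ is bounded away from zero and $u$ is bounded.

Consequently $e_j=O(c)$ for $j\le2k$. All errors in (C.1) are $o(c)$, because $pc^\ell\to\infty$. So Lemma B.2(1) applies with $\delta=O(c)$. Inverting (C.1) gives $e_j=\tilde e_j+o(c)$ for $j\le2\ell$.

The vectors $(\kappa_j(\nu))_{2\le j\le2\ell}$ are therefore bounded. By Lemma B.2(1), every limit point satisfies (2.2). It also has a positive semidefinite Hankel matrix and $0<\kappa_2<\gamma_\ell$. This contradicts the definition of $\gamma_\ell$. ∎

## D Total variation comparisons

Put $\eta=p^{-\epsilon}$. All polynomials in this section have bounded degree. For each monomial $a$, the GOE genus expansion gives
$$\mathbb E|\operatorname{tr}a(G)-p\varphi(a)|^2\le C_a. \tag{D.1}$$
We also use the fact that $\mathbb P(\max_i\|G_i\|>3)$ is exponentially small in $p$.

### D.1 Integration by parts

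A *field* is a tuple $\xi=(\xi_1,\dots,\xi_N)$ of self-adjoint polynomials. Let $\mathrm dP[\xi]$ be the derivative of $P$ in the direction $\xi$. For the trace inner product, Gaussian integration by parts reads
$$\mathbb E[\xi\cdot\nabla F]=\mathbb E[F\,\delta\xi],\qquad\delta\xi=\frac p2\sum_i\operatorname{tr}(G_i\xi_i)-\operatorname{div}\xi.$$
Define
$$\mathcal D\xi=\sum_i\Big(x_i\xi_i-\sum_{\xi_i=ax_ib}\{\varphi(a)b+\varphi(b)a\}\Big).$$
The inner sum runs over the occurrences of $x_i$ in the monomials of $\xi_i$, weighted by their coefficients. Each occurrence contributes $\frac12(\operatorname{tr}a\operatorname{tr}b+\operatorname{tr}ab^*)$ to $\operatorname{div}\xi$.

Write $a^\circ=\operatorname{tr}a(G)-p\varphi(a)$. Then
$$2\delta\xi=p(\mathcal D\xi)^\circ-\sum_i\sum_{\xi_i=ax_ib}\{a^\circ b^\circ+(ab^*)^\circ\}+\text{constant}.$$
Call $\xi$ *null* if $\operatorname{tr}\mathcal D\xi(G)$ is constant in $G$ for every $p$. Since $\mathbb E\,\delta\xi=0$, (D.1) gives
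$$\mathbb E|\delta\xi|\le Cp\|\xi\|\ \text{ in general},\qquad\mathbb E|\delta\xi|\le C\|\xi\|\ \text{ if $\xi$ is null}. \tag{D.2}$$

**Lemma D.1.** *For every self-adjoint polynomial $q$, there are a one-variable polynomial $g$ and a null field $\xi$ with $\xi_1=q+g(x_1)$. Both can be chosen linearly in $q$ and independently of $p$.*

*Proof.* Identify polynomials whose traces differ by a constant. We claim that every polynomial is equivalent to $\mathcal D\zeta$ for a field $\zeta$ whose first component depends only on $x_1$.

A monomial containing some $x_i$ with $i\ge2$ is equivalent, by rotation and transposition, to $x_i(a+a^*)/2$ for a word $a$. Take $\zeta_i=(a+a^*)/2$ and the other components zero. For $x_1^j$, take $\zeta_1=x_1^{j-1}$. In both cases the discrepancy has smaller degree, so the claim follows by induction. Apply it to $-\mathcal D(q,0,\dots,0)$. ∎

**Lemma D.2.** *Let $P_t$, $0\le t\le1$, be a $C^1$ path of self-adjoint polynomials, and let $\xi_t$ be a continuous path of fields. Suppose that, uniformly in $t$,*
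$$\|P_t-x_1\|=O(\eta),\quad\|\xi_t\|=O(1),\quad\|\dot P_t-\mathrm dP_t[\xi_t]\|=O(p^{-3}),\quad\mathbb E|\delta\xi_t|\to0.$$
*Then $P_0(G)\approx P_1(G)$.*

*Proof.* Let $\chi$ be a Lipschitz cutoff equal to one when $\max_i\|G_i\|\le3$ and zero when this maximum is at least $4$. On its support, the partial derivative $\partial_1P_t$ is $\mathrm{Id}+O(\eta)$ as an operator for the Frobenius norm. There we define a vector field $\zeta_t$ with first component
$$(\partial_1P_t)^{-1}(\dot P_t-\mathrm dP_t[\xi_t])$$
and all other components zero. Its Frobenius norm and the operator norm of its derivative are $O(p^{-5/2})$. The dimension is $O(p^2)$, so $\delta\zeta_t=O(p^{-1/2})$.

For smooth $F$ with $|F|\le1$, integration by parts gives
$$\frac d{dt}\mathbb E[\chi F(P_t)]=\mathbb E\Big[F(P_t)\big\{\chi\,\delta(\xi_t+\zeta_t)-\nabla\chi\cdot(\xi_t+\zeta_t)\big\}\Big].$$
This is $o(1)$ uniformly in $F$ and $t$. Integrate over $t$ and remove the cutoff. ∎

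One consequence is that, for self-adjoint $P_0,P_1$,
$$\|P_0-x_1\|=O(\eta),\quad\|P_1-x_1\|=O(\eta),\quad\|P_1-P_0\|=o(1/p)\ \Longrightarrow\ P_0(G)\approx P_1(G). \tag{D.3}$$
To see this, interpolate linearly and take the field whose only nonzero component is the polynomial
$$\xi_{t,1}=\sum_{j<K}(\mathrm{Id}-\partial_1P_t)^j(P_1-P_0).$$
The residual in Lemma D.2 is $O(\eta^K)$, which is $O(p^{-3})$ for a large fixed $K$. The first bound in (D.2) gives $\mathbb E|\delta\xi_t|\to0$.

### D.2 Proof of Theorem 2.5

*Step 1: a scalar polynomial maps $P(G)$ back to the GOE.* Write $P=x_1+\eta q$, and fix $K$ with $\eta^K\le p^{-3}$. We look for
$$f_s(x)=x+\sum_{j=1}^Ks^jf^{[j]}(x),\qquad\xi_s=\sum_{j=0}^{K-1}s^j\xi^{[j]},$$
with every $\xi^{[j]}$ null, such that $U_s=f_s(x_1+sq)$ satisfies $\partial_sU_s-\mathrm dU_s[\xi_s]=O(s^K)$.

The coefficient of $s^j$ in this expression is
$$(j+1)f^{[j+1]}(x_1)-\xi^{[j]}_1+q_j,$$
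where $q_j$ is self-adjoint and determined by the earlier choices. Lemma D.1 lets us make it vanish. All resulting coefficients are fixed polynomials in those of $q$, and are therefore bounded.

Apply Lemma D.2 to $U_{t\eta}$ and $\eta\xi_{t\eta}$, using the second bound in (D.2). For $f=f_\eta$, we obtain
$$f(P(G))\approx G_1,\qquad\|f-x\|=O(\eta).$$
Construct $\tilde f$ from $\tilde P$ in the same way.

*Step 2: the two scalar polynomials nearly agree.* Suppose that real random variables $U\approx V$ have bounded variances. A coupling with $\mathbb P(U\ne V)\to0$ and the Cauchy–Schwarz inequality give
$$|\mathbb EU-\mathbb EV|\le o(1)\,(|\mathbb EU-\mathbb EV|+C).$$
Hence their means differ by $o(1)$.

Apply this to $\operatorname{tr}f(P(G))^j$ and $\operatorname{tr}G_1^j$. Since $\|f(P)^j-x_1^j\|=O(\eta)$, (D.1) yields
$$\varphi(f(P)^j)=m_j(\sigma)+o(1/p).$$
The same holds for $\tilde f(\tilde P)$. By hypothesis, $\varphi(f(\tilde P)^j)=\varphi(f(P)^j)+o(1/p)$. So $g=f-\tilde f$ satisfies
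$$o(1/p)=\varphi\big(f(\tilde P)^j-\tilde f(\tilde P)^j\big)=j\int x^{j-1}g\,d\sigma+O(\eta\|g\|).$$
The degree of $g$ is bounded, and the Hankel matrices of $\sigma$ are invertible. Therefore $\|g\|=o(1/p)$.

*Step 3: conclusion.* By Step 1 and (D.3),
$$f(P(G))\approx G_1\approx\tilde f(\tilde P(G))\approx f(\tilde P(G)).$$
With probability tending to one, the spectra of $P(G)$ and $\tilde P(G)$ lie in $[-4,4]$, where $f$ is injective. Applying its inverse completes the proof. ∎

### D.3 Wishart matrices

The next lemma is a polynomial version of the change of variables in Shcherbina (2014).

**Lemma D.3.** *Let $W$ be a standard real $p\times p$ Wishart matrix with $n'$ degrees of freedom, and suppose that $s=\sqrt{p/n'}=O(\eta)$. There is a polynomial $h$ of bounded degree, with $\|h-x\|=O(s)$, such that*
$$(W/n'-I)/s\approx h(G_1).$$
*Each moment $\int h^j\,d\sigma$ is within $o(1/p)$ of that of the centered law with free cumulants $\kappa_i=s^{i-2}$, $i\ge2$.*

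*Proof.* The eigenvalues of $(W/n'-I)/s$ have density proportional to
$$\prod_{i<j}|u_i-u_j|\prod_i(1+su_i)^{-1/2}e^{-pV_s(u_i)/2},\qquad V_s(u)=\frac us-(s^{-2}-1)\log(1+su).$$
Here $V_s(u)=u^2/2+O(s)$ and $V_s'(u)=(u+s)/(1+su)$.

Fix $K$ with $p^2s^{K+1}\to0$. For $h=x+\sum_{j=1}^Ks^jh_j$, put
$$\psi(x,y)=\log\frac{h(x)-h(y)}{x-y},\qquad E(x)=V_s(h(x))-\frac{x^2}2-2\int\psi(x,y)\,d\sigma(y).$$
Their Taylor coefficients in $s$ are polynomials. The coefficient of $s^j$ in $E$ is
$$xh_j(x)-2\int\frac{h_j(x)-h_j(y)}{x-y}\,d\sigma(y)$$
plus a polynomial determined by $h_1,\dots,h_{j-1}$. The displayed operator maps $x^i$ to $x^{i+1}$ plus lower terms, so it is onto modulo constants. We can therefore choose the $h_j$ so that $E$ is a constant plus $O(s^{K+1})$ in $C^1[-3,3]$.

With probability tending to one, all Wishart eigenvalues $u_i$ lie in $h([-3,3])$. Substitute $u_i=h(x_i)$ and put $\Xi=\sum_i\delta_{x_i}-p\sigma$. On $[-3,3]^p$, the density relative to the GOE eigenvalue law is a constant times $e^U$, where
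$$U=\frac12\iint\psi\,d\Xi\,d\Xi+\frac12\int\log\frac{h'}{1+sh}\,d\Xi+O(p^2s^{K+1}).$$
Taylor expansion gives
$$|U|\le Cs\sum_{j\le C}\Big\{1+\Big(\int x^j\,d\Xi\Big)^2\Big\}+o(1).$$
On the cube, each $\int x^j\,d\Xi$ agrees with a linear statistic of a Lipschitz function. That statistic has bounded mean by (D.1), and is uniformly sub-Gaussian by Gaussian concentration. Hence $\mathbb E[|e^U-1|\mathbf 1_{[-3,3]^p}]\to0$ under the GOE. The eigenvalue laws are therefore close in total variation. Both matrices are orthogonally invariant, so the first assertion follows.

For the moments, use $2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\sigma(y)=x$ on $(-2,2)$. The bound on $E'$ becomes
$$V_s'(h(x))=2\,\mathrm{p.v.}\!\int\frac{d\sigma(y)}{h(x)-h(y)}+O(s^{K+1}).$$
Multiply by $h^j+sh^{j+1}$, integrate and symmetrize. For $y_j=\int h^j\,d\sigma$, this gives
$$y_{j+1}+sy_j=\sum_{a+b=j-1}y_ay_b+s\sum_{a+b=j}y_ay_b+O(s^{K+1}).$$
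Without the error term, this is the recursion for the law with $R$-transform $z/(1-sz)$. Induction on $j$ completes the proof. ∎

## E Proof of Theorem 2.3

### E.1 Prescribing moments

**Lemma E.1.** *Let $J$ be odd. Suppose that $y_0=1,y_1,\dots,y_J$ satisfy $(y_{i+j})_{0\le i,j\le(J-1)/2}\succ0$. Then every vector in some neighbourhood of $(y_1,\dots,y_J)$ equals $(\int f^j\,d\sigma)_{j\le J}$ for a polynomial $f$ with uniformly bounded degree and coefficients.*

*Proof.* Extend the sequence to a larger positive definite Hankel matrix and apply Gauss quadrature. This gives a finitely supported law with the prescribed moments and at least $J$ atoms. Write it as the image of $\sigma$ under a step function $f_0$.

For a bounded function $f$, consider the map
$$\mathbb R^J\ni t\longmapsto\Big(\int\Big(f+\sum_{i=1}^Jt_if^{i-1}\Big)^jd\sigma\Big)_{j\le J}.$$
At $f=f_0$ and $t=0$, its Jacobian $(j\int f_0^{i+j-2}d\sigma)_{i,j}$ is invertible. Approximate $f_0$ almost everywhere by polynomials that are uniformly bounded on $[-2,2]$. The corresponding maps converge locally in $C^1$. By the inverse function theorem, the image of a bounded ball under one of them contains a neighbourhood of $(y_1,\dots,y_J)$. ∎

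### E.2 From cumulants to the data

The assumption $pc^{\ell+1}\to0$ makes $c$ polynomially small in $p$. In the next proposition, $B$ has independent Haar eigenvectors under both hypotheses, and cumulants of polynomials are taken under $\varphi$.

**Proposition E.2.** *Let $\tilde\mu$ be a mean-one ESD of a member of $\mathcal B_n$, with weights bounded away from zero. Let $\Delta=tx_1+g(x_2)\ne0$, where $t=O(1)$ and $g$ is a polynomial of bounded degree with $\int g\,d\sigma=0$ and $\|g\|=O(c^{1/8})$. Suppose that*
$$\kappa_j(\Delta)=c^{j/2-1}\tilde e_j+o(1/p)\quad\text{for each }j\ge2. \tag{E.1}$$
*Then there is a random positive definite $A$ with $r(A)/\{pc\,\kappa_2(\Delta)\}\to1$ in probability, such that the laws of $Y$ under $(A,\mu_n)$ and $(I,\tilde\mu)$ have total variation distance tending to zero.*

*Proof.* Let $\phi$ be the Taylor polynomial of $\sqrt{1+x}$ of a large fixed degree. Put $A=\phi(\sqrt c\,\Delta(G))^2$ when $\|G_1\|,\|G_2\|\le3$, and $A=I$ otherwise. We have $\|\Delta\|^2\asymp t^2+\int g^2d\sigma=\kappa_2(\Delta)$. The assertion about $r(A)$ therefore follows from (D.1).

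Under both hypotheses, the law of $Y$ is invariant under right multiplication by orthogonal matrices. Its conditional law given $S$ is thus the same, and it suffices to compare the laws of $M=(S-I)/\sqrt c$.

For the rest of this proof, let $b_a,\omega_a$ be the atoms and weights of $\mu_n$. Then $XBX^\top$ has the law of $\sum_ab_aW_a$, where the $W_a$ are independent Wishart matrices with $n\omega_a$ degrees of freedom. Lemma D.3 supplies polynomials $h_a$ such that $M\approx P(G)$ under the alternative, where
$$P=c^{-1/2}\Big\{\phi(\sqrt c\,\Delta)\Big(1+\sqrt c\sum_ab_a\sqrt{\omega_a}\,h_a(x_{a+2})\Big)\phi(\sqrt c\,\Delta)-1\Big\}.$$
The same construction with $\Delta=0$ and $\tilde\mu$ gives $M\approx\tilde P(G)$ under the null.

Up to $o(1/p)$, the inner sum is centered and has cumulants
$$\sum_a(b_a\sqrt{\omega_a})^j(c/\omega_a)^{j/2-1}=c^{j/2-1}m_j.$$
By Lemma B.1 and (E.1), the cumulants of $P$ of order $j\ge2$ are therefore
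$$c^{j/2-1}T_j(\tilde e,m)+o(1/p)=c^{j/2-1}m_j(\tilde\mu)+o(1/p).$$
The same formula holds for $\tilde P$, and both means are $o(1/p)$. Thus each moment of $P$ agrees with that of $\tilde P$ up to $o(1/p)$.

Both polynomials are linear forms plus $O(c^{1/8})$. The squared lengths of these forms are $t^2+m_2$ and $m_2(\tilde\mu)$, which differ by $O(c^{1/4}+1/p)$. Divide both polynomials by $m_2(\tilde\mu)^{1/2}$, and make an orthogonal change of variables in each. Such changes preserve $\varphi$ and the law of $G$. Both polynomials are now $x_1+O(p^{-\epsilon})$ for some $\epsilon>0$, so Theorem 2.5 applies. ∎

### E.3 Construction of the alternatives

Put $d=r_p/(pc)$ and $v=d/c$. It suffices to satisfy the hypotheses of Proposition E.2 with $\kappa_2(\Delta)/d\to1$. Indeed, for any tests and any fixed $\varepsilon>0$, averaging then bounds the least power over $|r(A)/r_p-1|\le\varepsilon$ by the size plus $o(1)$. A diagonal choice of $\varepsilon$ gives undetectability.

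The bound for fixed $\varepsilon$ may be checked along subsequences. We can therefore assume that $d\to d_0\in[0,\Gamma)$ and $v\to v_0\in[0,\infty]$. Since $r_pc^{k-2}=pc^{k-1}d=pc^kv$, each of the three conditions in the theorem leads to one of the following cases.

**Case I: $d\to0$ and $pc^{k-1}d\to0$.** Apply Lemma B.2(2) with $e=(d,0,\dots,0)$, and take $\Delta=\sqrt d\,x_1$. For $j<2k$, the error in (E.1) is $O(1/n)$. For $j\ge2k$, it is $O(c^{k-1}(d+1/n))$ by Lemma B.2(1). Both are $o(1/p)$.

**Case II: $\gamma_\ell<v_0<\infty$.** By Lemma 2.2, there is an admissible $\kappa$ with $\kappa_2=v_0$ and $H(\kappa)\succ0$. Define $\kappa_{2\ell+1}$ by extending (2.2) to degree $2(\ell-k)+1$.

Apply Lemma B.2(2) with $e_j=c\kappa_j$. Since $1/n=o(c)$, we get $\tilde e_j/c\to\kappa_j$ for $j<2k$. Lemma B.2(1) gives $\tilde e_j=O(c)$ for all $j$. Its second assertion and the triangular form of (2.2) extend the convergence to all $j\le2\ell+1$.

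Lemma E.1 now gives centered polynomials $f$, of bounded degree and norm, with $\kappa_j(f)=\tilde e_j/c$ for $2\le j\le2\ell+1$. Take $\Delta=\sqrt c\,f(x_2)$. Then (E.1) is exact for these $j$. For larger $j$, both sides are $O(c^{\ell+1})=o(1/p)$. Also $\kappa_2(\Delta)=\tilde e_2\sim d$.

**Case III: $v_0=\infty$.** We first choose $\tilde\mu$ with $\tilde e_2\sim d$ and $\tilde e_j=O(d)$ for all $j$. If $d_0=0$, use the choice in Case I, noting that $1/n=o(d)$. If $d_0>0$, take a mean-one two-point law with atom ratio $R$ and second moment $m_2(\mu)+d_0$. It exists because the second moments of such laws fill $(1,(1+R)^2/(4R)]$. Round its weights and rescale it.

Put $\tau=\min(\tilde e_2^{1/2},c^{1/8})$, and fix an odd $J\ge3$ with $c^{(J+1)/8}=o(1/p)$. For $j\ge3$,
$$c^{j/2-1}\tilde e_j\tau^{-j}=O\big(v^{1-j/2}+c^{3j/8-1}\big)\to0.$$
Apply Lemma E.1 at the moments of $\sigma$. It gives centered polynomials $f$, of bounded degree and norm, with
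$$\kappa_2(f)=1,\qquad\kappa_j(f)=c^{j/2-1}\tilde e_j\tau^{-j}\quad(3\le j\le J).$$
Take
$$\Delta=(\tilde e_2-\tau^2)^{1/2}x_1+\tau f(x_2).$$
Free cumulants add, so (E.1) is exact for $j\le J$. For $j>J$, both sides are $O(c^{(J+1)/8})=o(1/p)$. Again $\kappa_2(\Delta)=\tilde e_2\sim d$. This completes the proof. ∎

## F Proof of Proposition 3.1

In an orthonormal basis beginning with $w$, write
$$\Lambda=\begin{pmatrix}a+\theta&\beta\\\beta&a\end{pmatrix},\qquad N_x=\Lambda+xww^\top-aI=\begin{pmatrix}y&\beta\\\beta&0\end{pmatrix},\qquad y=x+\theta.$$
Here $\beta^2=m_3(\mu)-m_2(\mu)^2$. The Cayley–Hamilton theorem gives $Q(\Lambda+xww^\top)=xN_x$.

Let $\kappa$ be admissible, put $v=\kappa_2$, and let $\mathcal E$ be its moment functional. Define a second linear functional by $\mathcal K(x^j)=\kappa_{j+2}$. Then (2.2) reads $\mathcal K(\operatorname{tr}N_x^j)=0$ for $2\le j\le2\ell-2$. We have
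$$\operatorname{tr}N_x^2=y^2+2\beta^2,\qquad\operatorname{tr}N_x^4=y^4+4\beta^2y^2+2\beta^4.$$

Put $q=x^2+\theta x-v$. Since $\kappa_4=\mathcal E(x^4)-2v^2$, we have $\mathcal K(y^2)=\mathcal E(q^2)-v^2$. The constraint for $j=2$ becomes
$$\mathcal E(q^2)=v(v-2\beta^2). \tag{F.1}$$
Thus $v\ge2\beta^2$. For $\ell=2$, equality is attained by the centered law $\nu_0$ on the two roots of $q$, with $v=2\beta^2$. This gives $\gamma_2$.

Now let $\ell=3$. The infimum is attained: for bounded $v$, (F.1) and Cauchy–Schwarz bound $\kappa_3$, and (2.2) then bounds the other coordinates. Suppose that it equals $2\beta^2$, and take a minimizer. The constraints give $\mathcal K(y^4)=6\beta^4v$.

On the other hand, $\mathcal E(q^2)=0$, so $\mathcal E(x^jq)=0$ for $j\le3$. Also $\mathcal E(x^2q^2)\ge0$. Hence $\mathcal E$ agrees with $\nu_0$ through degree five, and its sixth moment is at least that of $\nu_0$.

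The Cauchy transform of $\nu_0$ is $(z+\theta)/q(z)$. Inverting it shows that $M(z)=v^{-1}\sum_{j\ge0}\kappa_{j+2}(\nu_0)z^j$ satisfies
$$M=1-\theta zM-vz^2M^2.$$
This is the moment equation of a semicircle law with mean $-\theta$ and formal variance $-v$, whose fourth central moment is $2v^2$. Therefore $\mathcal K(y^4)\ge2v^3=8\beta^4v$, a contradiction. ∎
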